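# Minimax Regret for Uncoordinated Spectrum Access with More Users than Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoordinated spectrum access is studied as a multi-user multi-armed bandit (MAB) problem with $K$ users and $M\ge2$ channels, where $K$ may exceed $M$. A reward may depend arbitrarily on the time, the user, the channel and the number of users on the channel, and is chosen by an oblivious adversary. The users have no identifiers and no shared randomness, and they do not know $K$. Each observes only its own reward and whether it collided. An algorithm is given whose system-wide regret over $T$ time units is $O(K^{3/2}\log^2(2K)\sqrt{MT\log T})$ for all sufficiently large $T$, and $\mathrm{poly}(K,M)\sqrt{T\log T}$ for every $T\ge2$. It is also shown that a central controller incurs regret $\Omega(K^{3/2}\sqrt{MT})$, even when the rewards are i.i.d. in time and the same for all users. The long-horizon minimax regret is thus determined in all three parameters up to logarithmic factors. This settles, for oblivious adversaries, the adversarial part of a problem posed by Bande and Veeravalli. The main tool is a system of side bets whose winnings cancel the cost of acting on outdated estimates and pay for almost all exchanges of these estimates.

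## I. Introduction

When devices outnumber channels, some of them must share a channel. The rate that a device then obtains depends on its location, on the load of the channel, and on outside interference that need not follow any statistical law. The devices have to learn a good allocation although none of them sees the rewards of the others.

Bande and Veeravalli [1] studied two multi-user MAB models for such a system. The first allows more users than channels, but its rewards are stochastic and common to all users. The second has adversarial, user-dependent rewards, but requires $K\le M$ and zero reward on collision. For this model they gave a bound of order $T^{3/4}$. They closed by asking for algorithms that handle user-dependent rewards and more users than channels together, in both the stochastic and the adversarial setting.

The stochastic part was treated by Magesh and Veeravalli [2], who obtained instance-dependent regret $O(\log^{1+\delta}T)$ for users with identifiers and a unique optimal allocation. Other stochastic results for $K>M$ appear in [3], [4]. The main adversarial results concern $K<M$, user-independent rewards and zero reward on collision. In that model, Alatur, Levy and Krause [5] obtained regret of order $T^{2/3}$, and Bubeck, Li, Peres and Sellke [6] obtained $\tilde O(\sqrt T)$ for two users. Gan [7] recently obtained $\tilde O(K^{3/2}\sqrt{MT})$ for any number of labeled users, without using collision feedback. A survey is given in [8]. We know of no earlier sub-linear bound for the adversarial part of the question in [1].

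In this work we show that its minimax regret at long horizons is

$$\tilde\Theta\big(K^{3/2}\sqrt{MT}\big).$$

The lower bound holds for a central controller facing stochastic, user-independent rewards. Hence decentralization, user dependence and adversarial variation together cost only logarithmic factors.

The difficulty is the price of coordination. A user on a crowded channel always sees a collision, so it cannot be interrupted. It can be contacted only at times agreed in advance. Sending one bit can cost the system a reward of $K$, and sharing all estimates costs far more. The users must therefore act on outdated estimates for long periods. The usual analysis of blocks of length $\sqrt T$ then gives $T^{3/4}$, as in [1].

Our algorithm rests on three ideas.

1. Outdated estimates are costly only when some allocation gains steadily on the current ones, and such a trend can be exploited. The users place side bets on trends and revise them at rare random times. The expected winnings are at least twice the cost of the delay, less a small overhead.
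2. The surplus pays for communication. Apart from rare timeouts, the users exchange all their estimates only when a cheap test detects a large trend. By then the expected winnings exceed the price of the exchange.
3. Allocations are described through a binary tree of groups of users. Disjoint groups can then bet in parallel, which yields the optimal power of $K$.

We also use several known tools: musical chairs [9], signalling by collisions [10], entropic regularization for semi-bandits [11] with an added log-barrier [12], tree-structured entropies [13], and random linear sketches [14]. A single bet is a trend-following rule in the spirit of [15]. Its lazy implementation is the resampling idea of [16], with data-independent resampling times as in [7]. Shared randomness is removed by Newman's argument [17], as in [6], [7]. The lower bound combines the method of [18] with a tie construction like that of [19].

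## II. System Model and Notation

There are $K\ge1$ users, $M\ge2$ channels and $T\ge2$ time units. A *profile* $a\in[M]^K$ assigns channel $a^k$ to user $k$, and $f_a(m)$ is the number of users that it puts on channel $m$.

Before play, an adversary fixes rewards $g_t(k,m,n)\in[0,1]$ for all times $t$ and all *triples* $(k,m,n)\in[K]\times[M]\times[K]$. There are $d=K^2M$ triples. If profile $a$ is played at time $t$, user $k$ receives $g_t(e_k(a))$, where

$$e_k(a)=(k,a^k,f_a(a^k)).$$

It observes this reward and whether $f_a(a^k)>1$. We assume neither monotonicity nor separability in $n$. As in the adversarial model of [1], there is no limit on how long a user may keep a channel.

All users run the same algorithm with independent private randomness. They share a clock and know $M$ and $T$, but not $K$.

For $X\in\mathbb R^d$ and $U\subseteq[K]$, write $X_U[a]=\sum_{k\in U}X(e_k(a))$ and $X[a]=X_{[K]}[a]$. If $a_t$ is the profile played at time $t$, the system-wide regret is

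$$R(T)=\max_a\sum_{t=1}^T g_t[a]-\sum_{t=1}^T g_t[a_t].$$

We write $\ell_t=1-g_t$ for the losses. For a distribution $q$ on profiles and a triple $e=(k,m,n)$, let $x_q(e)=\Pr_{a\sim q}(e_k(a)=e)$. Then $\mathbb E_qX[a]=\langle x_q,X\rangle$ and $\sum_ex_q(e)=K$. Since $M\ge2$, every triple occurs in some profile. We put $L=1+\lceil\log_2K\rceil$. All constants in $O(\cdot)$ are absolute.

## III. Stochastic Setting: A Lower Bound

A *centralized* algorithm knows $K$, chooses the whole profile and sees the observations of all users.

**Theorem 1.** *Let $KM\ge24$ and $T\ge KM$. For every centralized algorithm there are rewards, i.i.d. in time and the same for all users, such that*

$$\mathbb E[R(T)]\ge\tfrac1{512}K^{3/2}\sqrt{MT}.$$

*If $K\ge2M$ and $T\ge K^5M$, the rewards can also be taken non-increasing in the number of users on the channel.*

*Proof.* Take $\kappa=0$ for the first claim and $\kappa=1$ for the second. Let $\epsilon=\frac1{32}\sqrt{KM/T}$ and

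$$J=\{(m,n):m\in[M],\ K/4<n\le\lceil K/2\rceil\}.$$

Then $|J|\ge KM/4\ge6$.

Let $u_{t,m}$ be independent and uniform on $[0,1]$, and set $g_t(k,m,n)=\mathbb 1\{u_{t,m}\le\mu(m,n)\}$. Under the law $P_0$, let $\mu(m,n)=\frac12+\frac{\kappa}{4n}$. For $j\in J$, the law $P_j$ increases $\mu(j)$ by $\epsilon$. In the second claim $\epsilon\le1/(4K^2)$, so $\mu$ remains non-increasing in $n$, and so does $g_t$.

For $j=(m,n)$, let $T_j$ count the times at which $f_{a_t}(m)=n$. At most three channels carry more than $K/4$ users, so $\sum_jT_j\le3T$. Fix $j=(m,n)$ with

$$\mathbb E_0T_j\le 3T/|J|\le\min\{T/2,\ 12T/(KM)\}.$$

Each occupied channel reveals one Bernoulli variable per time unit. By the chain rule, the Kullback–Leibler divergence between the laws of the history under $P_0$ and $P_j$ is at most $10\epsilon^2\mathbb E_0T_j<1/8$. Pinsker's inequality gives $\mathbb E_jT_j\le3T/4$.

Under $P_j$, a profile $a$ has mean system reward

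$$\frac K2+\frac\kappa4\,\#\{\text{occupied channels}\}+n\epsilon\,\mathbb 1\{f_a(m)=n\}.$$

If $\kappa=1$, then $K-n\ge M-1$, so one profile maximizes the last two terms together. For either value of $\kappa$, each time unit not counted by $T_j$ therefore costs at least $n\epsilon$. Hence $\mathbb E_j[R(T)]\ge(K\epsilon/4)(T/4)$. ∎

By averaging, the same bound holds for some fixed reward sequence. When $KM<24$, the standard $\Omega(\sqrt T)$ bound for two experts gives the same order.

## IV. Adversarial Setting

Users can signal as follows. To send a bit at an agreed time, the receiver goes to channel 2, the sender joins it if and only if the bit is 1, and all remaining users go to channel 1. The receiver reads the bit from its collision feedback. Such a *signalling unit* costs at most $K$ in regret.

Lemma 6 in the appendix lets us assume, at a lower-order cost, that the users know $K$, have distinct ranks $1,\dots,K$, share a random seed, and face rewards in $\{0,1\}$. We work under these assumptions until the end of the proof of Theorem 2. Every random draw below is made from the shared seed.

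### A. A tree of groups

Let $\mathcal G_0=\mathcal G_1=\{[K]\}$. For $1\le i<L$, obtain $\mathcal G_{i+1}$ from $\mathcal G_i$ by splitting each group of two or more users into two parts whose sizes differ by at most one. Then $\mathcal G_L$ consists of singletons.

Let $U_i(k)$ be the group of user $k$ in $\mathcal G_i$. Let $c_U(a)\in\mathbb Z^M$ count the users of $U$ on each channel, and put

$$Z_i^k(a)=\big(c_{U_1(k)}(a),\dots,c_{U_i(k)}(a)\big),\qquad0\le i\le L.$$

Thus $Z_0^k$ is empty, $Z_1^k(a)=f_a$, and $Z_L^k(a)$ determines $e_k(a)$.

Fix $i\in[L]$ and $U\in\mathcal G_{i-1}$. The map $Z_{i-1}^k$ is the same for all $k\in U$. The maps $Z_i^k$, $k\in U$, determine one another: they are equal if $i=1$, and otherwise the counts of the parts of $U$ add up to $c_U$, which is an entry of $Z^k_{i-1}$. Let $\mathcal P^-_{i,U}$ and $\mathcal P_{i,U}$ be the partitions of the set of profiles induced by $Z^k_{i-1}$ and $Z_i^k$, for any $k\in U$. Each has at most $(K+1)^{ML}$ cells.

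A *node* is a tuple $v=(i,U,C)$ with $i\in[L]$, $U\in\mathcal G_{i-1}$ and $C\in\mathcal P_{i,U}$. Let $V$ be the set of nodes. Write $s_v=|U|$ and $q(v)=q(C)$, and let $C^-$ be the cell of $\mathcal P^-_{i,U}$ containing $C$. If $q$ gives every node positive probability, define

$$A_v(X)=\mathbb E_q\big[X_U[a]\mid a\in C\big]-\mathbb E_q\big[X_U[a]\mid a\in C^-\big].$$

**Lemma 1.** *For such a $q$ the following hold.*

*(a) For every distribution $q'$ and every $X$,* $\ \langle x_{q'}-x_q,X\rangle=\sum_v(q'(v)-q(v))A_v(X)$.

*(b) For every node $v$,* $\ q(v)|A_v(X)|\le\sum_ex_q(e)|X(e)|$.

*(c) Fix $i\in[L]$ and a profile $z$. For each $U\in\mathcal G_{i-1}$, let $b_U$ be a profile in the same cell of $\mathcal P^-_{i,U}$ as $z$. Let $a$ agree with $b_U$ on $U$, for every $U$. Then $e_k(a)=e_k(b_U)$ for all $k\in U$.*

*Proof.* (a) Since $X(e_k(a))$ is a function of $Z_L^k(a)$,

$$X(e_k)-\mathbb E_qX(e_k)=\sum_{i=1}^L\Big(\mathbb E_q[X(e_k)\mid Z_i^k]-\mathbb E_q[X(e_k)\mid Z_{i-1}^k]\Big).$$

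Summing over $k$ gives $X[a]-\langle x_q,X\rangle=\sum_{v=(i,U,C)}\mathbb 1\{a\in C\}A_v(X)$. Integrate this against $q'-q$.

(b) The coefficient of $X(e)$ in $q(v)A_v(X)$ is the difference of two numbers in $[0,x_q(e)]$.

(c) For $i=1$ there is only one group. For $i\ge2$ we have $c_U(b_U)=c_U(z)$ and $f_{b_U}=f_z$. Hence $f_a=\sum_Uc_U(z)=f_z=f_{b_U}$. ∎

### B. Algorithm

Let $T_0=(C_0KM|V|)^{C_0}$, where $C_0$ is a large absolute constant. Since $|V|\le LK(K+1)^{ML}$, we have $T_0=\exp(O(M\log^2(2K)))$. Each inequality justified below by "$T\ge T_0$" compares a fixed polynomial in $K,M,|V|,\ln T$ with a fixed positive power of $T$.

The algorithm has two modes.

| Mode | $B$ | $r$ | $\lambda$ |
|---|---|---|---|
| long ($T\ge T_0$) | $2+\lfloor L^{-2}\sqrt{KT\ln T/M}\rfloor$ | $\sqrt{KMT/\ln T}$ | $T^{0.45}$ |
| short ($T<T_0$) | $2+\lfloor L^{-2}\sqrt{K^3T\ln T}\rfloor$ | $2B$ | $0$ |

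Put $r_v=256LBs_v$ and $\psi_\rho(y)=\rho y\ln y-\lambda\ln y$. The regularizer is the convex function

$$\Psi(q)=\sum_{v\in V}\psi_{r_v}(q(v))+\sum_e\psi_r(x_q(e)).$$

Each $\psi_\rho$ has slope $-\infty$ at zero. So any minimizer of $\Psi$ plus a linear function gives positive probability to all nodes and triples.

**Algorithm 1.** Repeat the following for epochs $j=1,2,\dots$ until time $T$.

1. Let $q=q_j$ minimize $\Psi(q)-\langle x_q,\hat G_1+\dots+\hat G_{j-1}\rangle$, with ties broken by a fixed rule. Set $\hat G=0$ and start a new instance of Bet (Algorithm 2).
2. *Block.* In each of the next $B$ time units, toss a fair coin.
   - On heads, this is a *sampling unit*. Draw $a\sim q$ and play it. Each user $k$ subtracts $2\ell_t(e)/x_q(e)$ from $\hat G(e)$, where $e=e_k(a)$.
   - On tails, this is a *side unit*, and it is played by Bet.
3. *Check (long mode only).* Draw independent $\zeta_v$, uniform on $[-1,1]$, and compute $\sum_v\zeta_vq(v)A_v(\hat G)$ to within $K$. Do this 50 times. Raise an *alarm* if some computed value exceeds $T^{0.35}$ in absolute value. If there is no alarm and the epoch has fewer than $T^{0.1}$ blocks, return to step 2.
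4. *Refresh.* Make $\hat G_j=\hat G$ known to all users.

Let $\mathrm{clip}$ denote the projection onto $[-\frac12,\frac12]$.

**Algorithm 2 (Bet).** At the start, draw $i$ uniformly from $[L]$ and draw $z\sim q$. For each $U\in\mathcal G_{i-1}$, draw $b_U^+$ and $b_U^-$ independently from $q$ conditioned on the cell of $\mathcal P^-_{i,U}$ containing $z$. Draw a uniform sign $\sigma_U$ and set $S_U=0$. In each side unit, do the following.

1. Toss a fair coin.
   - On heads, this is a *probe*. Draw a uniform sign $\tau$. The users of each group $U$ follow $b_U^\tau$, and $S_U$ increases by $4\tau$ times their total reward.
   - On tails, this is a *bet*. The users of each group $U$ follow $b_U^{\sigma_U}$.
2. Let $\theta_U$ and $\theta_U'$ be the values of $\mathrm{clip}(S_U/(4B|U|))$ before and after step 1. With probability $2/B$, hold a *poll*: redraw each $\sigma_U\in\{\pm1\}$ with mean $\theta_U+\frac B2(\theta'_U-\theta_U)$.

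This mean lies in $[-1,1]$ because $|\theta'_U-\theta_U|\le1/B$.

Each user knows its own coordinates of $\hat G$ and its own contribution to $S_U$. All messages have fixed lengths and are sent as follows.

- **Check.** Each sum is linear in $\hat G$, so it splits into $K$ terms, one known to each user. By Lemma 1(b), each term is at most $2|V|T$ in absolute value. The users send their terms, rounded to integers, to user 1, who announces the decision. This takes $O(K\ln T)$ signalling units.
- **Refresh.** For each of its $KM$ triples, a user tells every other user how many sampling units of the epoch produced loss 1 on that triple. These counts determine $\hat G$ exactly. This takes $O(K^3M\ln T)$ signalling units.
- **Poll.** Each user sends its contributions to the old and new values of $S_U$ to user 1, who returns the new signs. These $O(K\ln T)$ bits join a queue. While the queue is non-empty, each bet is replaced by a signalling unit that carries the next bit. The queue is discarded when the epoch ends.

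Polls never displace a probe or a sampling unit. When a bet is actually played, the queue is empty, so every user knows its current sign.

### C. Analysis

Call the time units inside blocks *active*. We analyze the *ideal* play, in which no bet is replaced, and charge $K$ for every signalling unit.

Let $\mathcal M$ denote the random draws made by Algorithm 1 outside Bet. Together with the fixed rewards, $\mathcal M$ determines the epochs, the distributions $q_j$ and the set of side units. The random numbers used by Bet are independent of $\mathcal M$.

For an epoch with distribution $q$, define

$$G=-2\sum_{\text{side units }t}\ell_t,\qquad N=\hat G-G,\qquad \Pi=\frac1{64L}\sum_{v\in V}q(v)\min\left\{\frac{A_v(G)^2}{4Bs_v},\ |A_v(G)|\right\}.$$

We add the subscript $j$ for epoch $j$. The last epoch is cut off at time $T$.

In an active unit, the increments of $\hat G$ and of $G$ both have conditional mean $-\ell_t$. So the running value of $N(e)$ is a martingale within each epoch. Its increments are at most $2/x_q(e)$ in absolute value, and their conditional second moments are at most $2/x_q(e)+2\le4/x_q(e)$. Epochs end at stopping times, so

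$$\mathbb E\sum_j\sum_ex_{q_j}(e)N_j(e)^2\le4dT.\tag{1}$$

#### 1) Reward due to the bets

**Lemma 2.** *Given $\mathcal M$, the expected ideal reward in the $n$ side units of an epoch is at least*

$$\sum_{\text{side units }t}\langle x_q,g_t\rangle+2\Pi-\frac{nK}{4B}.$$

*Proof.* Let the side units be $t_1<\dots<t_n$. Condition also on $i$, $z$ and the profiles $b_U^\pm$, and fix a group $U$. Put

$$\delta_s=(g_{t_s})_U[b_U^+]-(g_{t_s})_U[b_U^-].$$

These numbers are now deterministic. By Lemma 1(c), if $U$ follows sign $\sigma$ at time $t_s$, it earns

$$\tfrac12\big((g_{t_s})_U[b_U^+]+(g_{t_s})_U[b_U^-]\big)+\tfrac12\sigma\delta_s,$$

whatever signs the other groups follow. Given $i$, each of $b_U^\pm$ has law $q$. Hence the first terms, summed over the groups, average to $\langle x_q,g_{t_s}\rangle$. We call the second term the *gain*.

Let $S_s$, $\theta_s$ and $\sigma_s$ be the values of $S_U$, $\mathrm{clip}(S_U/(4B|U|))$ and $\sigma_U$ after $s$ side units. The increments $\hat\delta_s=S_s-S_{s-1}$ are independent, with $\mathbb E\hat\delta_s=\delta_s$ and $\mathbb E\hat\delta_s^2\le8|U|^2$.

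We have $\mathbb E\sigma_s=\mathbb E\theta_s$. This holds for $s=0$. The poll coin is independent of the past, so by induction

$$\mathbb E\sigma_s=\Big(1-\frac2B\Big)\mathbb E\theta_{s-1}+\frac2B\,\mathbb E\Big[\theta_{s-1}+\frac B2(\theta_s-\theta_{s-1})\Big]=\mathbb E\theta_s .$$

A probe has mean gain zero, and a bet occurs with probability $\frac12$. The expected gain of $U$ is therefore

$$\frac14\sum_s\delta_s\,\mathbb E\sigma_{s-1}=\frac14\,\mathbb E\sum_s\theta_{s-1}\hat\delta_s .$$

Let $\phi(S)=\int_0^S\mathrm{clip}(u/(4B|U|))\,du$. This function is convex, and its derivative is $1/(4B|U|)$-Lipschitz. Hence

$$\phi(S_s)-\phi(S_{s-1})\le\theta_{s-1}\hat\delta_s+\frac{\hat\delta_s^2}{8B|U|}.$$

Sum over $s$ and apply Jensen's inequality to $\phi(S_n)$. Since $\mathbb ES_n=\sum_s\delta_s=\frac12(G_U[b_U^+]-G_U[b_U^-])$, the expected gain of $U$ is at least

$$\frac14\,\phi\Big(\frac{G_U[b_U^+]-G_U[b_U^-]}2\Big)-\frac{n|U|}{4B}.\tag{2}$$

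Now average over $z$ and $b_U^\pm$. For a node $v=(i,U,C)$, the event $b_U^+\in C$ has probability $q(v)$. Given this event, $b_U^+$ has law $q(\cdot\mid C)$ and $b_U^-$ has law $q(\cdot\mid C^-)$. So the argument of $\phi$ in (2) has conditional mean $A_v(G)/2$. Direct integration gives

$$\phi(A/2)\ge\frac18\min\Big\{\frac{A^2}{4B|U|},|A|\Big\}.$$

Apply Jensen's inequality again, sum over $U\in\mathcal G_{i-1}$, and average over the $L$ values of $i$. The first term of (2) contributes at least $2\Pi$, and the second contributes $-nK/(4B)$. ∎

#### 2) Accuracy of the checks

**Lemma 3.** *In long mode, with probability at least $1-1/T$, every epoch has the following properties.*

*(a) $x_q(e)|N(e)|\le\lambda/2$ for all $e$.*

*(b) If $|A_v(G)|>4Bs_v$, then $q(v)|A_v(G)|\le\lambda/(64L)$.*

*(c) If the epoch ends with an alarm, then $\Pi\ge T^{1/7}$.*

*Proof.* We use $T\ge T_0$ throughout, and write $w_v(X)=q(v)A_v(X)$.

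An epoch has at most $T^{0.61}$ active units, and the increments of $x_q(e)N(e)$ are bounded by 2. By Azuma's inequality and a union bound, except with probability $1/(2T)$, all running values in all epochs satisfy $x_q(e)|N(e)|\le T^{0.31}$. This gives (a). By Lemma 1(b), it also gives

$$|w_v(\hat G)-w_v(G)|\le dT^{0.31}\quad\text{at all times and for all }v.\tag{3}$$

Suppose that $|w_v(\hat G)|>T^{0.4}$ for some $v$ at a check. Condition on all coefficients other than $\zeta_v$. One trial then fails to raise an alarm with probability at most $(T^{0.35}+K)/T^{0.4}\le2T^{-0.05}$. All 50 trials fail with probability at most $2^{50}T^{-2.5}$. So, except with probability $1/(2T)$, every such check raises an alarm. Assume that neither exceptional event occurs. By (3), at every check without an alarm,

$$|w_v(G)|\le2T^{0.4}\quad\text{for all }v.\tag{4}$$

For (b), write $G=G'+G''$, where $G''$ comes from the last block of the epoch. The entries of $G''$ lie in $[-2B,0]$, so $|A_v(G'')|\le2Bs_v$. If $|A_v(G)|>4Bs_v$, it follows that $|A_v(G)|\le2|A_v(G')|$. The vector $G'$ is zero or satisfies (4). Hence $|w_v(G)|\le4T^{0.4}\le\lambda/(64L)$.

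For (c), an alarm implies $|V|\max_v|w_v(\hat G)|\ge T^{0.35}-K$. By (3), some node has $|w_v(G)|\ge T^{1/3}$. Since $q(v)A_v(G)^2\ge w_v(G)^2$,

$$\Pi\ge\frac1{64L}\min\Big\{\frac{T^{2/3}}{4BK},\,T^{1/3}\Big\}\ge T^{1/7}.\qquad∎$$

#### 3) Regret due to the distributions $q_j$

**Lemma 4.** *In either mode, for every profile $a^*$,*

$$\mathbb E\sum_j\sum_{\substack{t\text{ active}\\\text{in epoch }j}}\big(g_t[a^*]-\langle x_{q_j},g_t\rangle\big)\le\mathbb E\sum_j\Pi_j+H,$$

*where*

$$H=256BKML^4+rK\ln(KM)+\frac{4dT}r+\lambda(|V|+d)\ln(TM^K)+3K .$$

*Proof.* Let $q^*$ be the mixture that gives weight $1-1/T$ to $a^*$ and weight $1/T$ to the uniform distribution. Replacing $a^*$ by $q^*$ changes the left side by at most $K$. The increments of $\hat G$ have conditional mean $g_t-1$, and the entries of every $x_q$ sum to $K$. So after the replacement, the left side equals $\mathbb E\sum_j\langle x_{q^*}-x_{q_j},\hat G_j\rangle$.

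Let $F_j$ be the function minimized by $q_j$, and define one further minimizer after the last epoch. Let $D_\Psi$ be the Bregman divergence of $\Psi$. First-order optimality of $q_j$ gives

$$F_{j+1}(q_{j+1})\ge F_j(q_j)+D_\Psi(q_{j+1},q_j)-\langle x_{q_{j+1}},\hat G_j\rangle .$$

Sum over $j$ and compare the last minimizer with $q^*$. This yields

$$\sum_j\langle x_{q^*}-x_{q_j},\hat G_j\rangle\le\Psi(q^*)-\Psi(q_1)+\sum_jP_j,\tag{5}$$

where $P_j=\langle x_{q_{j+1}}-x_{q_j},\hat G_j\rangle-D_\Psi(q_{j+1},q_j)$.

We first bound $\Psi(q^*)-\Psi(q_1)$. Each partition $\mathcal P_{i,U}$ has entropy at most $ML\ln(K+1)\le ML^2$, and $\sum_{i,U}|U|=LK$. The triple of each user has entropy at most $\ln(KM)$. Under $q^*$, each node and triple has probability at least $1/(TM^K)$. Therefore

$$\Psi(q^*)-\Psi(q_1)\le256BKML^4+rK\ln(KM)+\lambda(|V|+d)\ln(TM^K).\tag{6}$$

Next fix an epoch, and write $q=q_j$ and $q'=q_{j+1}$. Let $\Delta_\rho$ be the Bregman divergence of $\psi_\rho$. Since $\hat G=G+N$, Lemma 1(a) gives

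$$P_j=\sum_v\Big[(q'(v)-q(v))A_v(G)-\Delta_{r_v}(q'(v),q(v))\Big]+\sum_e\Big[(x_{q'}(e)-x_q(e))N(e)-\Delta_r(x_{q'}(e),x_q(e))\Big].$$

We bound each bracket using Lemma 5 in the appendix. In long mode, assume the event of Lemma 3.

- If $|A_v(G)|\le4Bs_v$, the bracket of $v$ is at most $q(v)A_v(G)^2/r_v$. This is the term of $v$ in $\Pi$.
- If $|A_v(G)|>4Bs_v$, then by Lemma 3(b) the bracket is at most $q(v)^2A_v(G)^2/\lambda\le q(v)|A_v(G)|/(64L)$. This is again the term of $v$ in $\Pi$.
- If $N(e)\le r$, the bracket of $e$ is at most $x_q(e)N(e)^2/r$.
- If $N(e)>r$, Lemma 3(a) gives $x_q(e)\le\lambda/r$. The bracket is then at most $x_q(e)^2N(e)^2/\lambda\le x_q(e)N(e)^2/r$.

In short mode an epoch has a single block. Then $|A_v(G)|\le2Bs_v$ and $N(e)\le-G(e)\le2B=r$, so only the first and third cases occur. In both modes,

$$P_j\le\Pi_j+\frac1r\sum_ex_q(e)N(e)^2.\tag{7}$$

Finally, $\hat G_j\le0$ implies $\sum_jP_j\le-\sum_j\langle x_{q_j},\hat G_j\rangle\le2KT$ on every outcome. So the exceptional event of Lemma 3 contributes at most $2K$ in expectation. Combining (1), (5), (6) and (7) completes the proof. ∎

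#### 4) Main result

**Theorem 2.** *In the model of Section II, let every user run Algorithm 1 after the initialization of Lemma 6. Then, for every reward sequence and every $T\ge T_0$,*

$$\mathbb E[R(T)]=O\Big(K^{3/2}\log^2(2K)\sqrt{MT\ln T}\Big).\tag{8}$$

*For every reward sequence and every $T\ge2$,*

$$\mathbb E[R(T)]=O\Big(K^{5/2}M\log^2(2K)\sqrt{T\ln T}\Big).\tag{9}$$

*Proof.* A sampling unit has conditional mean reward $\langle x_q,g_t\rangle$. Lemmas 2 and 4 therefore give

$$\mathbb E[R(T)]\le H+\frac{KT}{4B}-\mathbb E\sum_j\Pi_j+K\,\mathbb E[\text{number of signalling units}].\tag{10}$$

There are at most $T/B$ checks, and at most $2T/B$ polls in expectation. Together they cost $O(K^2T\ln T/B)$. Each refresh costs $O(K^4M\ln T)$.

Consider long mode. As $T\ge T_0$, a refresh costs at most $T^{1/7}$. On the event of Lemma 3, a refresh caused by an alarm in epoch $j$ thus costs at most $\Pi_j$, and is paid for by the negative term in (10). The exceptional event adds at most $K$ in expectation.

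There are at most $T^{0.9}/B$ other refreshes. Their total cost, and the term of $H$ containing $\lambda$, are at most $\sqrt T$ because $T\ge T_0$. Hence

$$\mathbb E[R(T)]=O\Big(BKML^4+\frac{K^2T\ln T}B+rK\ln(KM)+\frac{K^2MT}r+\sqrt T\Big).$$

Substituting the values of $B$ and $r$ gives (8), which also implies (9) in this mode.

In short mode there are at most $T/B$ refreshes. Dropping the negative term in (10) gives

$$\mathbb E[R(T)]=O\Big(BKML^4+\frac{K^4MT\ln T}B\Big),$$

and substituting $B$ gives (9).

If $K\le T^{1/3}$, which holds whenever $T\ge T_0$, Lemma 6 transfers these bounds to the model of Section II, and its additive cost is absorbed in them. If $K>T^{1/3}$, then (9) follows from $R(T)\le KT$. ∎

**Remark 1.** For $T\ge T_0$, Theorems 1 and 2 determine the minimax regret up to a factor $O(\log^2(2K)\sqrt{\ln T})$. For $K\ge2M$, they do so as well for the class of rewards that are non-increasing in the load of the channel.

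**Remark 2.** The restriction to oblivious adversaries cannot be dropped. An adaptive adversary can force linear regret already for two users and three channels [6].

### D. Unknown time horizon

If $T$ is unknown, the users restart the whole procedure on periods of lengths $2,4,8,\dots$, as in [1]. The regret is at most the sum of the regrets of the periods. An unfinished last period is covered by padding it with zero rewards. Summing the geometric series shows that (9) continues to hold, and that (8) holds with an additional term $O(KT_0)$ that does not depend on $T$.

## V. Conclusions

We showed that anonymous users can learn the best fixed allocation under adversarial rewards that depend on the user and on the load, for any number of users. At long horizons their regret is $\tilde O(K^{3/2}\sqrt{MT})$, which a central controller cannot improve beyond logarithmic factors, even for i.i.d. rewards.

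These results concern regret and not computation. The algorithm optimizes over distributions on all profiles, and its list of seeds is obtained by the probabilistic method. The threshold $T_0$ is quasi-polynomial in $K$ and exponential in $M$, and below it our bounds leave a polynomial gap in $K$ and $M$. Closing this gap, and extending the sharp bound to a changing set of users, are left for future work.

## Appendix

### A. A scalar inequality

The Bregman divergence of $\psi_\rho$ is the sum of two non-negative parts:

$$\Delta_\rho(y',y)=\rho\Big(y'\ln\frac{y'}y-y'+y\Big)+\lambda\Big(\frac{y'}y-1-\ln\frac{y'}y\Big).$$

**Lemma 5.** *Let $y,y',\rho>0$ and $z\in\mathbb R$. The quantity $(y'-y)z-\Delta_\rho(y',y)$ is at most $yz^2/\rho$ if $z\le\rho$. It is at most $y^2z^2/\lambda$ if $\lambda>0$ and $yz\le\lambda/2$.*

*Proof.* Keep only the first part of $\Delta_\rho$ and maximize over $y'$. The maximum is $\rho y(e^u-1-u)$ with $u=z/\rho$, and $e^u-1-u\le u^2$ for $u\le1$.

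Now keep only the second part. The maximum is $\lambda(-u-\ln(1-u))$ with $u=yz/\lambda$, and $-u-\ln(1-u)\le u^2$ for $u\le\frac12$. ∎

### B. Initialization

**Lemma 6.** *Suppose that for each $K$ there is a strategy for users who know $K$, have distinct ranks and share a random seed, whose expected regret is at most $\bar R_K$ on every $\{0,1\}$-valued reward sequence of length $T$. Then there is one algorithm in the model of Section II such that, for every $K\le T^{1/3}$ and every reward sequence,*

$$\mathbb E[R(T)]\le\bar R_K+O\big(KT^{1/3}\ln T+K^2\ln(KMT)\big).$$

*Proof.* *Identifiers.* Let $Q$ be the power of two in $[2T^{1/3},4T^{1/3})$. Run $\lceil2\log_2T\rceil$ frames of $Q$ time units each. In a frame, each user visits channel 2 at one position and otherwise stays on channel 1. A user who has an identifier uses it as its position. Any other user picks a uniform position, and adopts it as its identifier if there is no collision.

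The identifiers are distinct, and each attempt succeeds with probability at least $1-(K-1)/Q\ge\frac12$. So all users obtain identifiers except with probability $K/T^2\le1/T$. This failure costs at most $K$ in expectation.

*Ranks.* Place the $Q$ possible identifiers at the leaves of a complete binary tree. The *representative* of a vertex is the user with the smallest identifier below it, if there is one.

Visit the internal vertices from the bottom up, on a fixed schedule. At each vertex, the representatives of its two children exchange the numbers of users below them, using signalling units. An absent sender is read as 0. Each participant then knows the count of the vertex and whether it represents the vertex. In particular, the representative of the root learns $K$.

Next visit the vertices from the top down. When both children are non-empty, the left representative sends the right one the value $K$ and the number of users to the left of the right child. At the end, every user knows $K$ and its rank. The procedure so far takes $O(T^{1/3}\ln T)$ time units and does not use the rewards.

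*Shared seed.* Regard all the randomness of the given strategy as part of its seed. For a fixed binary reward sequence, its regret is then a function of the seed, with values in $[-KT,KT]$ and mean at most $\bar R_K$.

Draw $2dK^2T^3$ independent seeds. By Hoeffding's inequality, their average regret exceeds $\bar R_K+1$ with probability at most $e^{-dT}$. There are only $2^{dT}$ binary reward sequences. Hence some list of seeds has average regret at most $\bar R_K+1$ on all of them. Fix such a list for each $(K,M,T)$ as part of the algorithm.

The user of rank 1 privately draws a uniform index into the list and sends it to the others in $O(K\ln(KMT))$ signalling units. The users then run the strategy with that seed. Fewer than $T$ time units remain, but the bound still applies, since the remaining rewards can be padded with zeros.

*Binary rewards.* Each user privately replaces each observed reward by a Bernoulli variable with that mean. This is equivalent to rounding all rewards independently before play. The profile played at time $t$ is independent of the rounding at time $t$. So rounding preserves the expected reward of the users and that of every fixed profile, and the bound for binary rewards carries over.

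Charging $K$ for each time unit of the initialization completes the proof. ∎
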